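# Tunneling Out of Local Minima: Exact Escape Exponents for Mixed-Binary SPSA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-binary simultaneous perturbation stochastic approximation (MB-SPSA) selects a statistical model by perturbing all inclusion indicators at once. We ask when this lets it leave a model that no single addition or deletion improves. The answer depends on one integer $r$, the size of the smallest set of indicators in which every member has a positive Banzhaf value for reducing the loss. Suppose that the loss is generic and the latent indicators are clipped to $[0,1]$. With steps of order $k^{-\rho}$, $\rho\le 1/2$, a strict local minimizer is a possible limit if and only if $r\rho>1$. Without clipping, and with $\rho<1/2$, the condition is $r\ge3$. For binary problems with clipping and a constant gain $a$, the escape time is $a^{-r+o(1)}$. It is therefore polynomial whenever $r$ is finite, even under Gaussian noise and however high the barrier. The same mechanism can expel the algorithm from a global minimizer.

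**Keywords** Banzhaf value · Exit time · Fluid limit · Mixed-binary optimization · Stochastic approximation

## 1 Introduction

Biomedical data often contain strongly correlated predictors, such as neighboring genetic variants or co-expressed genes. Selection criteria for such data can have many local minima. A model may contain a proxy for the relevant variable, so that dropping the proxy and adding the relevant variable are each harmful, although doing both helps. Stepwise procedures stop at such a model.

Wang, Xie and Xu [1] proposed MB-SPSA to learn a model and its parameters together. It attaches a real latent variable to each indicator, perturbs all variables at once, and rounds before evaluating the loss. They use simultaneous perturbation to save evaluations. We ask whether it also changes *which local minima can hold the algorithm, and for how long*.

SPSA is due to Spall [2]. Discrete and mixed versions were analyzed in [3, 4], and Aksakalli and Malekipirbazari [5] studied a binary version empirically for feature selection. The convergence theorems in [1, 3, 4] assume that the mean update points toward the minimizer, so they do not address competing minima. For smooth losses, Maryak and Chin [6] obtained global convergence of SPSA through annealing. Ohzeki [7] recently showed that the mean SPSA field of a smooth loss need not be a gradient.

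For small-noise dynamics with light tails, the usual escape time is exponential in the barrier height divided by the noise level [8], which is why annealing requires logarithmic cooling [9]. Polynomial escape times are known under truncated heavy-tailed noise, where the exponent counts the necessary large jumps [10]. They also arise when a diffusion must find a small opening [11]. We show that rounding creates such openings in MB-SPSA. To our knowledge, no earlier result gives an escape exponent for a discrete version of SPSA.

We obtain three results: (i) a necessary and sufficient condition for a nondegenerate local minimizer to be a limit under decreasing gains; (ii) the exact escape exponent under constant gains; (iii) a loss for which the global minimizer is almost surely not the limit, while an inferior model is the limit with positive probability. The main difficulty is to prove that fewer than $r$ indicators cannot escape by helping one another in turn. We use the fluid-limit approach to moment bounds of Dai and Meyn [12]. As in certain queueing models [13], our fluid limits are random, and the proof relies on that randomness.

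Section 2 defines the escape order $r$ and states the theorems. Section 3 applies them, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Methods

### 2.1 Background on MB-SPSA

Let $L(z,\beta)$ be a loss on $\{0,1\}^d\times\mathbb R^{p-d}$, where $p=d$ is allowed. The iterate is $\hat\theta_k=(u_k,\beta_k)\in\mathbb R^p$. The rounding map $\pi$ replaces $u_j$ by $1\{u_j\ge1/2\}$ and leaves $\beta$ unchanged. Let $\boldsymbol C_k$ have $d$ entries $b_k$ followed by $p-d$ entries $c_k$. The recursion of [1] is

$$
\begin{aligned}
D_k&=L(\pi(\hat\theta_k+\boldsymbol C_k\circ\Delta_k))-L(\pi(\hat\theta_k-\boldsymbol C_k\circ\Delta_k))+\xi_k,\\
\hat\theta_{k+1}&=\hat\theta_k-\frac{a_kD_k}{2\boldsymbol C_k\circ\Delta_k}.
\end{aligned}\tag{1}
$$

Here $\xi_k$ is the difference of the two measurement errors, and the vector operations are componentwise. We call (1) the *unclipped* algorithm. We also study the *clipped* algorithm, which keeps the latent variables bounded by projecting $u_{k+1}$ onto $[0,1]^d$ after each step.

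### 2.2 The Escape Order

The two evaluations in (1) differ in bit $j$ only when $u_{kj}$ lies within $b_k$ of $1/2$. We call this interval the *window*.

Fix $\theta^*=(z^*,\beta^*)$. Let $L_I$ be the loss at $\beta^*$ after flipping the bits of $z^*$ in $I$. For $j\in S\subseteq\{1,\dots,d\}$, define

$$
\mu_j(S)=2^{1-|S|}\sum_{I\subseteq S\setminus j}(L_I-L_{I\cup j}),\qquad F(S)=2^{-|S|}\sum_{I\subseteq S}L_I,
$$

and put $\mu_j(S)=0$ for $j\notin S$. Thus $\mu_j(S)$ is the Banzhaf value [14] of bit $j$ in the game of loss reductions restricted to $S$. The face average $F$ plays the role of the Banzhaf potential [15]:

$$
\mu_j(S)=2\{F(S\setminus j)-F(S)\}.\tag{2}
$$

The *escape order* of $\theta^*$ is

$$
r=\min\{|S|:\ S\ne\emptyset,\ \mu_j(S)>0\text{ for all }j\in S\},\qquad\min\emptyset=\infty .
$$

The intuition is as follows. Outside its window, a latent variable performs a driftless random walk. If exactly the bits in $S$ are inside their windows, bit $j$ drifts away from $z_j^*$ at a rate proportional to $\mu_j(S)$. At a local minimizer, a bit that arrives alone is pushed back. But $r$ suitable bits that arrive together carry one another across. With step length $1/N$, this coincidence has probability about $N^{-r}$ per iteration.

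### 2.3 Theoretical Results

**Assumption 1** *(Gain sequences)* $a_k=a/(A+k)^\alpha$, $b_k=b/k^\gamma$ and $c_k=c/k^\gamma$, with $a,b,c>0$ and $A\ge0$. The exponent $\rho=\alpha-\gamma$ satisfies $0<\gamma<\rho\le1/2$.

**Assumption 2** *(Perturbations and noise)* All $\Delta_k$ and $\xi_k$ are independent, and $\Delta_k$ is uniform on $\{-1,1\}^p$. The $\xi_k$ have a common positive continuous density, mean zero, and finite moments of all orders.

**Assumption 3** *(Strict local minimizer)* Each $L(z,\cdot)$ is $C^2$. At $\theta^*$, the gradient in $\beta$ vanishes and the Hessian in $\beta$ is positive definite. Moreover, $L_{\{j\}}>L_\emptyset$ for every $j$, so that $r\ge2$.

**Assumption 4** *(Nondegeneracy)* (a) $\mu_j(S)\ne0$ whenever $j\in S$. (b) The values $\mu_j(S)$ are nonresonant, an algebraic condition defined in Appendix A.3.

For every loss $L$, Assumption 4 holds for $L+\lambda^Tz$ for Lebesgue-almost every penalty vector $\lambda$ (Lemma 2).

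**Theorem 1** *Under Assumptions 1–4, the following hold for every initial value.*

*(i) For the clipped algorithm, $P\{\pi(\hat\theta_k)\to\theta^*\}>0$ if and only if $r\rho>1$.*

*(ii) For the unclipped algorithm with $\rho<1/2$, $P\{\pi(\hat\theta_k)\to\theta^*\}>0$ if and only if $r\ge3$.*

**Theorem 2** *Let $p=d$ and let Assumptions 2–4 hold. Run the clipped algorithm from $z^*$ with constant gains $a_k=a$ and $b_k=b\in(0,1/2)$. Let $T_a$ be the first time that $\pi(\hat\theta_k)\ne z^*$. As $a\to0$,*

$$
\frac{\log T_a}{\log(1/a)}\longrightarrow r\quad\text{in probability},
$$

*including when $r=\infty$. Moreover, $\mathbb ET_a=O(a^{-r})$ if $3\le r<\infty$, and $\mathbb ET_a=O(a^{-2}\log(1/a))$ if $r=2$.*

*Proof* See the Appendix. □

**Remark 1** The theory in [1] requires $\sum(a_k/c_k)^2<\infty$, that is, $\rho>1/2$. We study gains for which this sum diverges, so that the latent variables keep moving. The exponents $\alpha=0.601$ and $\gamma=0.101$ in Remark 3 of [1] give $\rho=1/2$. With them, the clipped algorithm excludes exactly the local minimizers of order two.

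**Remark 2** Assumption 4(b) is used only in the "if" part of Theorem 1(i) when $\rho\le1/3$, and in the lower bound of Theorem 2 when $r\ge4$.

## 3 Applying the Results to Model Selection

In these examples we add an arbitrarily small generic linear penalty wherever Assumption 4(b) is needed. This does not change the stated orders.

### 3.1 Exchanging Correlated Covariates

A pair $\{i,j\}$ has two positive Banzhaf values exactly when

$$
L_\emptyset-L_{\{i,j\}}>|L_{\{i\}}-L_{\{j\}}|.
$$

Only the difference between the two barriers appears here.

For example, let $L(z)$ be the minimized residual sum of squares plus $\log n$ per covariate. Suppose that $\|y\|^2=2\log n$, that $x_2=y$, and that $x_1$ explains three quarters of $\|y\|^2$. In units of $\log n$, the models $\emptyset,\{1\},\{2\},\{1,2\}$ have losses $2,\frac32,1,2$. Stepwise search cannot leave the proxy model $\{1\}$. Its escape order is two, so in both settings of Theorem 1 it is almost surely not the limit.

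### 3.2 High and Wide Barriers

Let $L(\mathbf 0)=0$, $L(\mathbf 1)=-1$, and $L(z)=\Gamma>0$ elsewhere on $\{0,1\}^d$, with $d\ge2$. At $\mathbf 0$, the members of a proper subset $S$ have value $-2^{1-|S|}\Gamma$, and the members of the full set have value $2^{1-d}$. Hence $T_a=a^{-d+o(1)}$ in probability for every $\Gamma$. In particular, every integer exponent $r\ge2$ occurs.

### 3.3 Stability of the Best Model

Let $p=d=3$, and let the loss be $0,4,2,1$ on models with $0,1,2,3$ active bits. For sets of sizes $1,2,3$, the Banzhaf values at $\mathbf 0$ are $-4,-1,\frac14$. At $\mathbf 1$ they are $-1,-\frac32,-\frac14$. The global minimizer thus has order three, and the inferior local minimizer has infinite order. If $\rho\le1/3$, the clipped algorithm converges to the former with probability zero and to the latter with positive probability.

This cannot happen when $L$ has degree at most two in $z$. Checking each monomial then gives

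$$
\sum_{j\in S}\mu_j(S)=L_\emptyset-L_S,
$$

so a global minimizer has infinite order. The sparse regression loss of [1] has this form. Its inactive coefficients are unidentified, so Assumption 3 requires an anchoring term such as $\sum_j(1-z_j)(\beta_j-\beta_j^0)^2$, analogous to the pseudo-priors of Carlin and Chib [16]. This term preserves the degree bound and the minimized loss of every model.

## 4 Conclusion

MB-SPSA can leave a local minimum through the simultaneous arrival of several latent variables at their windows. The signs of the Banzhaf values determine the escape exponent and the gains under which the minimum is a possible limit.

The results concern a fixed dimension and additive noise of full support. They do not cover mini-batch noise from a finite dataset or unanchored inactive parameters. They also do not determine where a run goes after an escape.

## Appendix: Proofs of Theorems 1 and 2

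### A.1 Notation and Basic Estimates

After reflecting coordinates, assume $z^*=0$. Rounding conventions at endpoints are immaterial because the noise has a density.

We work on a block of iterations $K\le k\le4K$ with a large parameter $N$:

- in Theorem 1(i), $N=K^\rho$;
- in Theorem 1(ii), $N=K^{1/2}$;
- in Theorem 2, $N=1/a$. By time homogeneity, we may start the clock at any $K\ge N^2$ that is bounded by a fixed power of $N$.

Always $N^2\le K$. From now on, $c$ and $C$ denote positive constants independent of $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$. We write $\mathbb E_k$ for expectation given the past.

Put $s_k=a_k/(2b_k)$ and

$$
Y_{kj}=\frac{u_{kj}-1/2+b_k}{s_K},\qquad W_{kj}=Y_{kj}^-,\qquad H_k=\max_jY_{kj}^+,\qquad R_{J,k}=\Big(\sum_{j\in J}W_{kj}^2\Big)^{1/2}.
$$

Thus $W$ is the distance to the window and $H$ is the greatest depth inside a window. Let $S_k=\{j:W_{kj}=0\}$.

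Let $\mathcal N_\delta$ be the set of states with all $u_j<1/2$ and $\|\beta-\beta^*\|\le\delta$. On this set $H_k=O(N)$ and, before clipping,

$$
Y_{k+1,j}=Y_{kj}-X_k\Delta_{kj}-e_k,\qquad X_k=\kappa_kD_k.
$$

For large $N$, we have $\kappa_k=s_k/s_K\in[1/3,1]$ and $e_k=(b_k-b_{k+1})/s_K\in[0,1/N]$. Clipping caps $W$ at a nondecreasing level of order $N$. Clipping at $u_j=1$ occurs only upon leaving $\mathcal N_\delta$ and will be ignored.

On $\mathcal N_\delta$, all conditional moments of $X_k$ are bounded, and $\mathbb E_k\min(X_k^2,1)\ge c$. The signs $\Delta_{kj}$ with $j\notin S_k$ do not affect either evaluation. Hence *they are conditionally independent of $X_k$ and the other signs*. Averaging over the signs gives

$$
\begin{aligned}
\mathbb E_k[-X_k\Delta_{kj}]&=\kappa_k\{\mu_j(S_k)+O(\delta+c_k)\},\\
\mathbb E_kX_k^2&=\kappa_k^2\{v(S_k)+O(\delta1\{S_k\ne\emptyset\}+c_k)\},
\end{aligned}\tag{3}
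$$

for constants $v(S)>0$. The errors vanish when $p=d$.

Let $\mu_*=\min_{S,\,j\in S}|\mu_j(S)|$. Fix $\delta_0$ so small that $L(0,\cdot)$ is strongly convex on the $2\delta_0$-ball around $\beta^*$, and the first error in (3) is below $\mu_*/2$ for large $N$. We always take $\delta\le\delta_0$.

Let $M_j$ be the martingale with increments $X_k\Delta_{kj}1\{j\notin S_k\}$. On any interval of iterations up to the exit from $\mathcal N_\delta$,

$$
\operatorname{osc}W_j\le\operatorname{osc}M_j+\max|X_k|+\sum e_k.\tag{4}
$$

To bound an increase of $W_j$, start from its last zero in the interval, if there is one. To bound a decrease, start from its last clipping time, if there is one.

### A.2 A Scaling Limit

A *hybrid system* on a set $U$ of bits consists of continuous adapted processes $y_j,w_j\ge0$, $j\in U$, defined up to a stopping time. With $S(t)=\{j:w_j(t)=0\}$, we require

$$
y_jw_j=0,\qquad dy_j=\mu_j(S(t))\,dt,\qquad dw_j=dM_j+d\Lambda_j.
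$$

Here $\Lambda_j$ is nondecreasing and grows only when $w_j=0$. The $M_j$ are continuous martingales with

$$
d\langle M_i,M_j\rangle=1\{i=j\notin S(t)\}\,v(S(t))\,dt.
$$

We will not need uniqueness for this system.

**Lemma 1** *Consider a sequence of runs with $N\to\infty$, $h\to\infty$ and $h=o(N^2)$. Each starts at a time $k_0$ in the block, from a state with $H_{k_0}=O(h)$. Each is stopped at a stopping time $\zeta\le4K$ no later than its exit from $\mathcal N_\delta$. Put*

$$
y(t)=\frac{Y^+_{k_0+\lfloor ht\rfloor}}{\kappa_{k_0}h},\qquad w(t)=\frac{W_{k_0+\lfloor ht\rfloor}}{\kappa_{k_0}\sqrt h}.
$$

*Along a subsequence, $w_j\to\infty$ for all $j$ outside some set $U$, and the remaining coordinates converge in law jointly with $(\zeta-k_0)/h$.*

*(a) If $\delta\to0$, the limit is a hybrid system on $U$.*

*(b) Suppose that $H_k$ has a deterministic bound $o(h)$ before $\zeta$. Then the limiting $w_j$, $j\in U$, are independent reflected Brownian motions of variance $v(\emptyset)$, up to the limiting stopping time. Among the first $h$ steps, the expected number with $k<\zeta$ and $S_k\ne\emptyset$ is $o(h)$.*

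*Proof* Pass to a subsequence on which each $w_j(0)$ converges in $[0,\infty]$, and let $U$ index the finite limits. The moment bounds and (4) give tightness with continuous limits, since $\sum e_k=O(h/N)=o(\sqrt h)$. They also show that, on bounded intervals and with probability tending to one, bits outside $U$ stay at infinity and bits in $U$ are not clipped. We may therefore switch clipping off in $U$. The relation $y_jw_j=0$ and the reflection equation pass to the limit.

It remains to identify the drifts and brackets. Fix $\eta>0$. Let $\varphi$ be the $C^1$ convex function that vanishes on $(-\infty,0]$ and has $\varphi''=1_{(0,2\eta\sqrt h)}$. By sign symmetry, $\varphi(W_{kj})$ is a submartingale. Its drift is at least $c$ when $0<W_{kj}\le\eta\sqrt h$. Since $\varphi$ is $2\eta\sqrt h$-Lipschitz, (4) bounds the expected number of such steps among the first $th$ by $C_t\eta h$.

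Use a Skorokhod representation and let $\eta\to0$. The indicators $1\{w_j>0\}$ then converge in measure on bounded time intervals. Together with (3), this proves (a).

In case (b), the limit has $y\equiv0$, while (3) gives $|\dot y_j-\mu_j(S(t))|\le\mu_*/2$ almost everywhere. Hence $S(t)=\emptyset$ for almost every $t$. Lévy's characterization and Skorokhod's reflection lemma complete the proof. □

A reflected Brownian motion exceeds $3$ at time $1$ with probability bounded below, whatever its starting point. In case (b), for integer $h$, we therefore have

$$
\liminf P\Big\{\zeta\le k_0+2h\ \text{ or }\ \min_jW_{k_0+h,j}\ge\sqrt h\Big\}\ge c_*,\tag{5}
$$

where $c_*>0$ depends only on $d$ and $v(\emptyset)$.

### A.3 Fewer Than $r$ Bits Cannot Sustain an Excursion

An *itinerary* is a finite sequence of sets $S^0,\dots,S^n$. Each step either adds one bit, an *entry*, or removes at least one bit, an *exit*. Let $t_i$ denote the starting time of phase $i$.

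For $j\in S^i$, let $o=o(i,j)$ be the least index with $j\in S^o\cap\dots\cap S^i$. Call $j$ *old* if $o=0$, and *new* otherwise. At its current velocity, $y_j$ would vanish at time

$$
\sigma_{ij}=t_i-\frac{y_j(t_0)1\{o=0\}+\sum_{l=o}^{i-1}\mu_j(S^l)(t_{l+1}-t_l)}{\mu_j(S^i)}.\tag{6}
$$

Treat $t_0$ and $y(t_0)$ as constants and the entry times as free variables. At an exit, set $t_{i+1}=\sigma_{ij}$ with $j=\min(S^i\setminus S^{i+1})$. Every $\sigma_{ij}$ is then affine in the free variables, and its linear part depends only on $\mu$ and the itinerary.

We call $\mu$ *nonresonant* if, for every itinerary, $\sigma_{ij}-\sigma_{ij'}$ is nonconstant whenever $j,j'\in S^i$ are distinct and $j$ is new.

**Lemma 2** *Assumption 4 holds for $L+\lambda^Tz$ for almost every $\lambda\in\mathbb R^d$.*

*Proof* The penalty replaces $\mu_j(S)$ by $\mu_j(S)-\lambda_j$ for $j\in S$. This proves (a).

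The linear parts in (6) are rational functions of $\lambda$. Let all $\lambda_j\to\infty$. The ratios of velocities in (6) tend to one. By induction on $i$, all linear parts converge, and $\sigma_{ij}$ has the same limiting linear part as $t_{o(i,j)}$. If $j$ is new, $t_{o(i,j)}$ is a free variable distinct from $t_{o(i,j')}$. Some coefficient of $\sigma_{ij}-\sigma_{ij'}$ is therefore a nonzero rational function. There are countably many itineraries, so (b) holds almost everywhere. □

**Lemma 3** *In a hybrid system on $U$, the support of $y$ is almost surely piecewise constant, with at most $2(|U|+1)2^{|U|}$ phases. Consequently, there is a constant $t_*$ such that, if $|U|<r$ and $\|y(0)\|_\infty\le3$, then $y(t_*)=0$ unless the system is stopped before $t_*$.*

*Proof* We use induction on $|U|$, the empty case being trivial. For the induction, we allow a fixed set of bits disjoint from $U$ to be adjoined to every argument of $\mu$, $v$ and $F$.

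*Regular times.* Almost everywhere on $\{t:y_j(t)=0\}$ we have $\dot y_j=0$, and hence $w_j>0$ by Assumption 4(a). Thus almost every time is *regular*, meaning that $y_j+w_j>0$ for all $j$. At a regular time, $S(t)$ is the support of $y(t)$. By Fubini's theorem, there is a countable dense set $\mathbb T$ of deterministic times, each almost surely regular if the system is still running.

*The next change of support.* Start at $t_0\in\mathbb T$ with support $S$, and let $T$ be the infimum of later times with a different support. Until $T$, the vector $y$ moves linearly. Meanwhile the $w_l$, $l\notin S$, are independent reflected Brownian motions with positive initial values. Therefore, almost surely:

(∗) up to and including $T$, no two of these $w_l$ vanish together, and none vanishes at any given time determined by the past at $t_0$.

If $T$ precedes the stopping time, there are two cases.

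*Case 1: no $y_j$ with $j\in S$ vanishes at $T$.* Some $y_l$ with $l\notin S$ is positive at times decreasing to $T$, so $w_l(T)=0$. By (∗), all other bits have $y_j+w_j>0$ near $T$. There, $\dot y_l=\mu_l(S\cup l)$ whenever $y_l>0$. Hence $\mu_l(S\cup l)>0$, and the support becomes $S\cup l$. By (2), this entry lowers $F$.

*Case 2: the set $E=\{j\in S:y_j(T)=0\}$ is nonempty.* Then $\mu_j(S)<0$ on $E$, and $T$ is the first zero of a linear motion known at $t_0$. By (∗), all bits outside $E$ have $y_j+w_j>0$ for a positive time after $T$. During that time, the bits in $E$ form a hybrid system with $S\setminus E$ adjoined.

If $E\ne U$, the induction hypothesis gives a constant support $S'$ immediately after $T$. It satisfies $S\setminus E\subseteq S'\subsetneq S$, because support $S$ would make the coordinates in $E$ negative. When $|E|=1$, this exit lowers $F$ by (2).

If $E=U$, the support $U$ never returns, since $\min_jy_j$ decreases whenever it is positive. So this happens at most once.

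*Ties.* Follow the itinerary from $t_0$ until the first exit with $E=U$. Suppose that an earlier exit has $|E|\ge2$ and involves a new bit. Nonresonance gives a nontrivial affine equation among the entry times. Solve it for the last entry time with a nonzero coefficient. That entry time is then determined by the past at some point of $\mathbb T$ in the preceding phase. By (∗) and a countable union, this has probability zero.

Every exit with $|E|\ge2$ therefore removes an old bit, so there are at most $|U|$ such exits. All other changes strictly lower $F$. This allows at most $(|U|+1)2^{|U|}$ phases. After a possible exit with $E=U$, apply the same bound from points of $\mathbb T$ decreasing to that exit time. Letting $t_0\downarrow0$ proves the first assertion. If $|U|\le2$, every tie has $E=U$, so nonresonance is not needed.

*Return to zero.* If $|U|<r$, every nonempty support contains a coordinate decreasing at rate at least $\mu_*$. Such a phase lasts at most $\|y\|_\infty/\mu_*$, with the norm taken at its start. It multiplies that norm by at most a constant, and it cannot start from $y=0$. The bound on the number of phases now gives $t_*$. □

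### A.4 Escape Is Slow

Fix an integer $m$ with $3\le m\le r$, a sufficiently small $\epsilon>0$, and deterministic thresholds $\vartheta_k\asymp N^\epsilon$. Let $\zeta$ be the first $k\ge K$ at which

$$
H_k>\vartheta_k,\qquad\text{or}\quad R_{J,k}<\vartheta_k\text{ for some }|J|=m,\qquad\text{or}\quad\|\beta_k-\beta^*\|>\delta.\tag{7}
$$

Since $b_k/s_K$ grows as a positive power of $N$, the state lies in $\mathcal N_\delta$ before $\zeta$.

**Proposition 1** *There is $\delta>0$ such that, for large $N$ and every state at time $K$,*

$$
P(2K<\zeta\le4K)\le KN^{-m+3m\epsilon}.
$$

*If $\min_jW_{Kj}\ge N^{1-\epsilon}$ and $\|\beta_K-\beta^*\|\le\delta/2$, the same bound holds for $P(\zeta\le4K)$. In either case, w.o.p. $\|\beta_k-\beta^*\|=o(1)$ uniformly for $2K\le k\le\zeta\wedge4K$.*

*Proof* Stop all processes at $\zeta\wedge4K$. We treat the three conditions in (7) in turn.

*Step 1: Depth.* Fix $q\ge m/\epsilon$. Divide time into stages. A stage starting at $k$ lasts $n=\lceil t_*h\rceil$ steps, where $h=H_k\vee h_0$. We claim that $h_0$ and $\delta$ can be chosen so that, for large $N$,

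$$
\mathbb E_k\big[H_{k+n}^q\,1\{k+n<\zeta\wedge4K\}\big]\le h^q/2.\tag{8}
$$

Otherwise there is a sequence of counterexamples with $h_0\to\infty$, $\delta\to0$ and $N^\epsilon\ge h_0$. Since $\sqrt h=o(N^\epsilon)$, the second condition in (7) forces $|U|<m\le r$ in Lemma 1(a). By Lemma 3, the random variable in (8), divided by $h^q$, tends to zero in probability. The maximum depth in a stage is at most $h+\sum|X_i|$, whose $L^{2q}$ norm is $O(h)$. Uniform integrability gives a contradiction.

Let $Z_i$ be the value of $H^q$ at the start of stage $i$, or zero if the process has stopped. By (8),

$$
\mathbb EZ_i\le2^{-i}Z_0+h_0^q.
$$

We have $Z_0=O(N^{q\epsilon})$, and any stage extending beyond $2K$ has index at least $N$. Markov's inequality bounds the probability of crossing the depth threshold in such a stage by $CN^{-q\epsilon}$. The sum over stages is $O(KN^{-m})$. Under the additional initial condition, $Z_0=0$ and the bound covers all stages.

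*Step 2: Simultaneous approach of $m$ bits.* Fix $J$ with $|J|=m$ and write $R=R_J$. We also stop if $|X_k|>N^{\epsilon/2}$, which w.o.p. never happens.

From a radius $R\le N^{1-\epsilon}$, run until the radius leaves $(R/2,2R)$, and call its new value $R'$. Before $\zeta$ we have $H=O(N^\epsilon)=o(R^2)$. Lemma 1(b), with $h=R^2$, shows that the rescaled radius converges to a stopped Bessel process of dimension $m$. For $\nu=m-2-\epsilon$, the function $\|x\|^{-\nu}$ is strictly superharmonic on $\mathbb R^m\setminus\{0\}$. Hence, uniformly for large $N$,

$$
\mathbb E_k[(R')^{-\nu};\text{ not stopped}]\le R^{-\nu}.
$$

Iterating gives a nonnegative supermartingale. Start with $R\in[\frac12N^{1-\epsilon},N^{1-\epsilon}]$. By the maximal inequality, the probability of reaching the threshold in (7) without exceeding $N^{1-\epsilon}$ is at most

$$
CN^{-(1-2\epsilon)\nu}.\tag{9}
$$

Next apply (5) repeatedly with $h=\lceil N^{2-2\epsilon}\rceil$. W.o.p., either $\zeta\le2K$ or $R\ge N^{1-\epsilon}$ at some time in $[K,2K]$. Under the additional initial condition, $R\ge N^{1-\epsilon}$ already at time $K$.

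By (4) and Burkholder's inequality, w.o.p. $R$ changes by less than $\frac14N^{1-\epsilon}$ in any $\lceil N^{2-3\epsilon}\rceil$ steps. Take a time grid with this spacing. A descent from $N^{1-\epsilon}$ to the threshold then contains a descent of the kind bounded in (9) that starts at a grid point. A union bound gives

$$
CKN^{-2+3\epsilon-(1-2\epsilon)\nu}\le CKN^{-m+2m\epsilon}.
$$

*Step 3: Continuous parameters.* This step is needed only for Theorem 1. Taylor expansion in $\beta$ gives

$$
\beta_{k+1}=\beta_k-a_k\nabla_\beta L(0,\beta_k)+a_kO(c_k+1\{S_k\ne\emptyset\})+\upsilon_k,
$$

where the $\upsilon_k$ are martingale differences with every conditional $L^q$ norm $O(a_k/c_k)$.

Divide the block into periods of $\lceil1/a_K\rceil$ steps. In one period, the maximal martingale sum has every $L^q$ norm of order $\sqrt{a_K}/c_K\asymp K^{-(\rho-\gamma)/2}$. It is therefore $o(1)$ w.o.p.

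Subdivide each period into pieces of $\lceil N^{2\epsilon}\rceil$ steps. By Lemma 1(b), the conditional expected fraction of steps with $S_k\ne\emptyset$ in a piece is uniformly $o(1)$. A period contains at least $N^\epsilon$ pieces. By Azuma's inequality, w.o.p. this fraction is $o(1)$ in every period.

Gronwall's inequality now shows that, in each period, $\beta_k$ is within $o(1)$ of exact gradient descent for $L(0,\cdot)$. That descent never increases the distance to $\beta^*$, and it contracts the distance by a fixed factor per period. Since $\alpha<2\rho\le1$, the number of periods in $[K,2K]$ tends to infinity. This proves the last assertion. It also excludes the third condition in (7), w.o.p., on the stated time ranges. □

### A.5 Escape Occurs

For $r<\infty$, put $\psi_N=N^{2-r}$ if $r\ge3$, and $\psi_N=1/\log N$ if $r=2$.

**Proposition 2** *Fix $B>0$. Start at a time in $[K,4K-3N^2]$ from any state in $\mathcal N_{\delta_0}$ with $\max_jW_j\le BN$. For large $N$, the probability of leaving $\mathcal N_{\delta_0}$ within $3N^2$ steps is at least $c\psi_N$.*

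*Proof* Let $S$ attain the minimum defining $r$.

*Step 1: Move all bits away from their windows.* Let $h=\lceil\eta^2N^2\rceil$. For every sufficiently small $\eta$ and all large $N$, the event in (5) has probability at least $c_*/2$. Otherwise we could take counterexamples with $\eta\to0$ and $\eta^2N\to\infty$. These contradict (5), because $H=O(N)=o(h)$.

By (4), the probability that some $W_j$ grows by $N$ in these steps is $O(\eta^2)$. Fix $\eta$ so that this is below $c_*/4$ and $\eta N$ is below the clipping level. It now suffices to consider a start with

$$
\eta N\le W_j\le(B+1)N\quad\text{for all }j.
$$

Relabel the starting time as $n=0$.

*Step 2: Bring the bits of $S$ to their windows together.* We use a radial test function of Lamperti type [17]. Put $B'=\sqrt r(B+1)+1$ and

$$
G_\ell(x)=x^{1-r}\exp(2x^{-1/2}-x/\ell),\qquad g_\ell(x)=\int_x^{B'N}G_\ell(t)\,dt,\qquad\bar g_\ell(x)=g_\ell(x\vee1)^+.
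$$

Direct calculation gives

$$
g_\ell''(x)+\frac{r-1}xg_\ell'(x)=(x^{-3/2}+\ell^{-1})G_\ell(x),\qquad g_\ell\le\ell G_\ell.\tag{10}
$$

For the other bits, use $\chi(x)=\sin(\frac\pi2\min(x^+,1))$. Monotonicity and the sine addition formula give

$$
\tfrac12\chi(x+t)+\tfrac12\chi(x-t)\ge(1-2t^2)^+\chi(x).\tag{11}
$$

For a small constant $\varepsilon>0$, define

$$
\ell_n=\max\{\varepsilon(N-n/N),\sqrt N\},\qquad\Pi_n=\prod_{j\notin S}\chi\Big(\frac{W_{nj}}{\eta N}\Big),\qquad\Phi_n=\bar g_{\ell_n}(R_{S,n})\,\Pi_n.
$$

Let $T$ be the first time that $R_{S,n}\le R_0$ or the state leaves $\mathcal N_{\delta_0}$. We claim that, for large $R_0$ and small $\varepsilon$,

$$
\mathbb E_n\Phi_{n+1}\ge(1+c/\ell_{n+1}^2)\Phi_n\qquad(n<T).\tag{12}
$$

We may assume $\Phi_n>0$. All bits outside $S$ are then outside their windows. By (11), averaging $\Pi_{n+1}$ over their signs gives at least $(1-CX_n^2/N^2)^+\Pi_n$.

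Write $x=(W_{nj})_{j\in S}$, $R=\|x\|$, $\ell=\ell_{n+1}$, $G=G_\ell(R)$ and $\omega=R^{-1}+\ell^{-1}$. Put $V=(X_n\Delta_{nj}+e_n)_{j\in S}$ and $f(x)=g_\ell(\|x\|)$. Whether or not some bits of $S$ are in their windows, $R_{S,n+1}\le\|x+V\|$. For a suitable constant $C'$,

$$
\min\{\bar g_\ell(\|x+V\|),C'\ell G\}\ge f(x)+\nabla f(x)^TV+\tfrac12V^T\nabla^2f(x)V-CG\omega^2\|V\|^3.\tag{13}
$$

If $\omega\|V\|\le1/2$, this follows from Taylor's theorem and (10), because $G_\ell$ changes by a bounded factor. Otherwise the left side is at least $f(x)-G\|V\|$, and the cubic term absorbs the linear and quadratic terms.

We have $x_j\ne0$ only for bits outside their windows. Sign independence therefore gives

$$
\mathbb E_n\Big[X_n\sum_{j\in S}x_j\Delta_{nj}\Big]=0,\qquad\mathbb E_n\Big[X_n\sum_{j\in S}x_j\Delta_{nj}\Big]^2=R^2\,\mathbb E_nX_n^2.
$$

Combining these identities with (10) and (13) yields

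$$
\frac{\mathbb E_n\Phi_{n+1}}{\Pi_n}\ge g_\ell(R)+G\Big\{\tfrac12\mathbb E_nX_n^2\,(R^{-3/2}+\ell^{-1})-C\big(\omega^2+N^{-1}+\ell N^{-2}\big)\Big\}.
$$

The constant $C$ does not depend on $R_0$ or $\varepsilon$. Since $R>R_0$ and $\sqrt N\le\ell\le\varepsilon N$, we can make the expression in braces at least $c/\ell$. By (10), the right side is then at least $(1+c/\ell^2)g_\ell(R)$. Finally,

$$
g_{\ell_{n+1}}(R)\ge(1-\varepsilon B'/\ell_{n+1}^2)\,g_{\ell_n}(R).
$$

This proves (12) for small $\varepsilon$.

The product of the factors in (12) over $2N^2$ steps is at least $e^{cN}$, because $\ell_n=\sqrt N$ for $n\ge N^2$. Optional stopping gives

$$
cN^{2-r}\le\Phi_0\le\Big(\sup_{\ell,x}\bar g_\ell(x)\Big)\big(\mathbb E[\Pi_T;T\le2N^2]+e^{-cN}\big).
$$

The supremum is $O(1)$ for $r\ge3$ and $O(\log N)$ for $r=2$. Hence

$$
\mathbb E[\Pi_T;T\le2N^2]\ge c\psi_N.\tag{14}
$$

*Step 3: Cross.* Suppose that the state at $T$ is still in $\mathcal N_{\delta_0}$ and $\Pi_T>0$. Consider an auxiliary run that holds the bits outside $S$ at zero in every loss evaluation. It agrees with the true run until one of those bits reaches its window.

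For any fixed $R_1$, the full support of the noise gives probability at least $c$ that one step puts every bit of $S$ at depth at least $R_1$. While they all remain in their windows, each has drift at least $\mu_*/8$ by (3). Apply Doob's inequality on dyadic time ranges and take $R_1$ large. With probability at least $1/2$, all their martingale parts then stay below $R_1+\mu_*n/16$ in absolute value after $n$ steps, for every $n$.

So, with probability at least $c$, the bits of $S$ or the parameter $\beta$ take the auxiliary run out of $\mathcal N_{\delta_0}$ within $CN$ steps. We may also require $|X_n|\le N^{1/4}$ throughout.

This event and the $X_n$ are independent of the signs of the bits outside $S$. Condition on the former and iterate (11), killing a path when one of those bits reaches its window. The survival probability is at least

$$
\Pi_T\prod_n(1-CX_n^2/N^2)\ge\Pi_T/2.
$$

The true run therefore exits with conditional probability at least $c\Pi_T$. Now apply (14). The three steps use fewer than $3N^2$ iterations. □

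### A.6 Proof of Theorem 1

*Sufficiency.* In case (i), let $m$ be the least integer exceeding $1/\rho$. In case (ii), let $m=3$. Then $3\le m\le r$, and $KN^{-m+3m\epsilon}$ is a negative power of $K$ for small $\epsilon$.

Take $\vartheta_k=\kappa_kN(k)^\epsilon$, where $N(k)$ is $k^\rho$ or $k^{1/2}$, respectively. In the original coordinates, the conditions (7) do not depend on the block. Sum Proposition 1 over $K=2^iK_0$, with $K_0$ large. From a state at $K_0$ satisfying its additional initial condition, (7) never occurs with probability at least $1/2$. On that event the model remains $z^*$, and $\beta_k\to\beta^*$ almost surely by Borel–Cantelli.

Such a state is reached with positive probability. The possible step directions do not depend on $k$ and span $\mathbb R^p$, and every step length, including zero, lies in the support. Without clipping, $p$ steps can therefore reach any open set. With clipping, finitely many short steps through the interior of the cube reach the fixed open set where $u\in(0,1/4)^d$ and $\|\beta-\beta^*\|<\delta/2$. The run can then remain in that set until $K_0$.

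*Necessity in (i).* Suppose $r\rho\le1$. Clipping ensures $\max_jW_j\le BN$ for a fixed $B$. Each block with $K=4^i$ contains $\lfloor K/N^2\rfloor$ disjoint trials of Proposition 2, and

$$
\sum_{K=4^i}\lfloor K/N^2\rfloor\psi_N=\infty.
$$

This includes $r\rho=1$; for $r=2$ the series is then harmonic. Count a trial that starts outside $\mathcal N_{\delta_0}$ as a success. By the conditional Borel–Cantelli lemma, the state is outside $\mathcal N_{\delta_0}$ infinitely often, almost surely.

*Necessity in (ii).* Let $r=2$. Condition on the state at an arbitrary large time $K_0$, and let $T$ be the next exit from $\mathcal N_{\delta_0}$. It suffices to show that $T<\infty$ almost surely.

For $K=4^i>K_0$, put $\mathcal A_i=\{T>K,\ \max_jW_{Kj}>BN\}$. Since $\rho<1/2$, we have $1+\sum_{k\le K}s_k^2=O(Ks_K^2)$. Inequality (4), applied in the original coordinates, gives $P(\mathcal A_i)\le C/B^2$. By Fatou's lemma,

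$$
\mathbb E\liminf_n\frac1{\log n}\sum_{i\le n}\frac{1_{\mathcal A_i}}i\le\frac C{B^2}.
$$

Hence $\sum_i1_{\mathcal A_i^c}/i=\infty$ with probability at least $1-C/B^2$. Since $\psi_N\asymp1/i$, Proposition 2 and conditional Borel–Cantelli force $T<\infty$ on that event. Let $B\to\infty$. □

### A.7 Proof of Theorem 2

If $r<\infty$, repeated use of Proposition 2 gives $\mathbb ET_a\le CN^2/\psi_N$ with $N=1/a$. This proves the expectation bounds and, by Markov's inequality, the upper bound in probability.

For the lower bound, note that initially all $W_j\asymp N$. By (4), with probability tending to one no bit reaches its window in $N^{2-\epsilon}$ steps. This settles $r=2$.

If $r\ge3$, fix any finite $m$ with $3\le m\le r$, and apply Proposition 1 with $K=\lceil N^{m-4m\epsilon}\rceil$. It gives $P(T_a\le3K)\to0$. Letting $\epsilon\downarrow0$, with $m=r$ or with $m$ arbitrarily large if $r=\infty$, completes the proof. □
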